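# The exact value of adaptive weighting in high-dimensional regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive lasso, the convex adaptive bridge and the reweighting algorithms for nonconvex penalties all solve convex problems whose penalties are built from earlier fits to the same data. For Gaussian designs with $p/n\to\kappa\in(0,1)$, we find the limit law of such procedures and the smallest risk attainable in $K$ rounds with arbitrary convex penalties. A dichotomy follows. Either adaptation gains nothing, or one round beats every fixed convex penalty and each further round gives a strict gain. In the second case the optimal risks decrease to that of Bayes approximate message passing and never reach it. The main tool is a finite-sample form of Gordon's comparison that holds at the level of densities.

**MSC:** 62J07; 62E20; 60E15

**Keywords:** adaptive bridge; adaptive lasso; MM algorithm; convex barrier; Gaussian comparison; proportional asymptotics

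## 1 Introduction

Consider the linear model $Y=X\beta_0+\varepsilon$, where $X$ is an $n\times p$ matrix with $p<n$, and let $\tilde\beta$ be the least squares estimator. Chen, Zhu and Zhu [1] studied the adaptive bridge estimator

$$\hat\beta=\arg\min_b\ \tfrac12\|Y-Xb\|^2+\lambda\sum_{j=1}^p\frac{|b_j|^\zeta}{|\tilde\beta_j|},\qquad 0<\zeta<2. \tag{1.1}$$

It combines the bridge penalty of Frank and Friedman [2] with the weights of Zou [3]. They computed it by the MM algorithm of Hunter and Li [4], which solves a sequence of reweighted convex problems. Their theory concerns the oracle property of Fan and Li [5] when $p/n\to0$. That property cannot measure what the weights contribute, because the unweighted bridge has it too (Huang *et al.* [6]), and one or two reweighting steps already deliver it (Zou and Li [7], Fan *et al.* [8]). Yet in the simulations of [1], where $p/n$ lies between $1/8$ and $1/4$, the weights lower the estimation error.

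When $p/n$ has a positive limit, exact risks are known for fixed convex penalties; see Bayati and Montanari [9] and Thrampoulidis *et al.* [10], who build on Gordon's inequality [11]. Wang *et al.* [12] used such formulas to compare bridge estimators. Celentano and Montanari [13] found a barrier $R_0$ below which fixed convex penalties cannot go. They showed that it exceeds the risk $R_\infty$ of Bayes approximate message passing unless a log-concavity condition holds. The value $R_\infty$ is optimal among general first order methods [14, 15].

In this paper we determine how much of the gap between $R_0$ and $R_\infty$ is recovered by adapting the penalty. We obtain the limit law of the convex adaptive bridge and of every MM iterate for (1.1). We then find the optimal risk $R_K$ over all procedures with $K$ rounds of convex penalization. The penalties may be nonseparable and may depend on earlier rounds in any measurable way. Finally we prove that

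$$\text{either}\quad R_0=R_1=\dots=R_\infty\quad\text{or}\quad R_0>R_1>R_2>\cdots\downarrow R_\infty .$$

The difficulty is that the penalty depends on the design. Kaushik *et al.* [16] analyze reweighted least squares with a fresh sample at each step. Conditional forms of Gordon's inequality [17] and the state evolution of Celentano *et al.* [18] allow the data to be reused under regularity conditions. These are the closest results to our Theorem 2.2. To our knowledge, the values $R_K$ and the dichotomy are new. Arbitrary dependence on the past requires more than approximation in Euclidean norm, so we prove a comparison that holds for every event (Theorem 2.1). Its proof uses the Kac–Rice method, which Fan *et al.* [19] applied to a related statistical problem. We also borrow the Schur complement recursion for Wishart matrices from Braverman *et al.* [20] and the orthogonalization of iterates from Montanari and Wu [15].

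Section 2 gives the assumptions and the main results, and Section 3 gives examples. Section 4 concludes, and Section 5 contains the proofs.

## 2 Main results

We begin with notation. For a proper closed convex function $\varphi$, let $\operatorname{prox}_\varphi(y)=\arg\min_w\{\frac12\|w-y\|^2+\varphi(w)\}$. Let $\mathcal F$ be the class of nondecreasing 1-Lipschitz functions on $\mathbb R$. These are exactly the proximal maps on $\mathbb R$ [21].

A *$K$-round procedure* starts from $H_0=\tilde\beta$ and computes, for $k=1,\dots,K$,

$$\hat\beta_k=\arg\min_b\ \tfrac12\|Y-Xb\|^2+P_k(b;H_{k-1}),\qquad s_k=X^T(Y-X\hat\beta_k),\qquad H_k=(H_{k-1},\hat\beta_k,s_k).$$

Here $P_k(\cdot\,;H_{k-1})$ is any proper closed convex function whose proximal map is jointly measurable. It may depend on $n$ and on the quantities $\pi,\sigma$ below. The *loss* is $\|\hat\beta_K-\beta_0\|^2/p$. A *fixed penalty* is a one-round procedure in which $P_1$ does not depend on $\tilde\beta$.

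We use the following conditions.

(A$_1$) The entries of $X$ are i.i.d. $N(0,1/n)$, and $p/n\to\kappa\in(0,1)$.

(A$_2$) $X$, $\beta_0$ and $\varepsilon$ are independent. The entries of $\beta_0$ are i.i.d. from a law $\pi$ with finite second moment, and $\|\varepsilon\|^2/n\to\sigma^2>0$ in probability.

(A$_3$) $P_k(b;H_{k-1})=\sum_j\rho_k(b_j;H_{k-1,j})$, where $H_{k-1,j}$ is the $j$th row of $H_{k-1}$. The map $\eta_k(v;t)=\operatorname{prox}_{\rho_k(\cdot;t)}(v)$ is continuous and does not depend on $n$, and $|\eta_k(0;t)|\le C(1+\|t\|)$.

Conditions (A$_1$) and (A$_2$) are in force in Theorems 2.2–2.5. The errors may be heavy-tailed or dependent. Condition (A$_3$) is assumed only where stated. It permits singular weights, an infinite weight being read as the constraint $b_j=0$.

Throughout, $B\sim\pi$ and $Z,G_1,G_2,\ldots\sim N(0,1)$ are independent, and

$$\tilde\tau^2=\frac{\sigma^2}{1-\kappa},\qquad \tilde B=B+\tilde\tau Z,\qquad \langle U,V\rangle=\kappa E[UV].$$

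We write $\mathcal W_d(m,\Sigma)$ for the Wishart law in dimension $d$ with $m$ degrees of freedom.

### 2.1 Comparison of densities

For $\gamma\in\mathbb R^d$, let $\ell_\gamma(w)=\frac12(\|w\|-\gamma^Tw)_+^2$.

**Theorem 2.1** (Comparison of densities) *Let $m>d$ and $A\sim\mathcal W_d(m,I/m)$. Let $\varphi$ be a proper closed convex function that is not minimized at $0$. Put*

$$\hat w=\arg\min_w\ \tfrac12w^TAw+\varphi(w),\qquad \hat t=\frac{A\hat w}{(\hat w^TA\hat w)^{1/2}},\qquad \hat\gamma=\frac{\hat w}{\|\hat w\|}-\hat t .$$

(1) *The vector $\hat w$ is the unique minimizer of $\ell_{\hat\gamma}+\varphi$, and $A\hat w=\nabla\ell_{\hat\gamma}(\hat w)$.*

(2) *For $\gamma\sim N(0,I/m)$ and every Borel set $E$,*

$$P(\hat\gamma\in E)\le\sqrt{\frac{2m}{m-d}}\;P(\gamma\in E).$$

(3) *Given $(\hat w,A\hat w)$, the matrix $A-\hat t\hat t^T$ on $\hat w^\perp$ has a density with respect to $\mathcal W_{d-1}(m-1,I/m)$ whose $L^2$ norm is at most $m/(m-d)$.*

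**Remark 2.1** The function $\ell_\gamma+\varphi$ is Gordon's auxiliary objective. The usual comparison concerns optimal values, and it locates the minimizer only up to a small Euclidean distance. Theorem 2.1 transfers every unlikely event, including events about supports or single coordinates. A linear change of variables extends it to any covariance matrix.

### 2.2 Limit law of the estimators

Define the operator $\Gamma U=U-\langle U,Z\rangle Z$ on $L^2$, and let $\bar H_0=\tilde B$. Suppose that $U_i$ and $T_i$ have been defined for $i<k$, and let $L_k=\operatorname{span}(U_1,\dots,U_{k-1})$. Define a seminorm $\|\cdot\|_k$, a self-adjoint operator $\Gamma_k$ and a function $q_k$ by

$$\|U\|_k^2=\langle U,\Gamma_kU\rangle=\min_{V\in L_k}\langle U-V,\Gamma(U-V)\rangle,$$

$$q_k(U)=\tfrac12\sum_{i<k}\langle T_i,U\rangle^2+\tfrac12\bigl(\|U\|_k-\langle G_k,U\rangle\bigr)^2 .$$

Let $U_k$ be a square integrable function of $(B,Z,G_1,\dots,G_k)$ such that

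$$S_k:=-\nabla q_k(U_k)\in\partial\rho_k(\tilde B+U_k;\bar H_{k-1})\quad\text{a.s.} \tag{2.1}$$

Set $T_k=\Gamma_kU_k/\|U_k\|_k-G_k$, or $T_k=0$ if $U_k\in L_k$. Thus $S_k=-\sum_{i\le k}\langle T_i,U_k\rangle T_i$. Finally, set $\bar H_k=(\bar H_{k-1},\tilde B+U_k,S_k)$.

**Theorem 2.2** (Limit law) *Under* (A$_3$), *equation* (2.1) *has a unique solution for each $k$. The empirical law of $(\beta_{0j},H_{K,j})_{j\le p}$ converges in probability, in the quadratic Wasserstein distance, to the law of $(B,\bar H_K)$.*

**Remark 2.2** For one round, (2.1) reduces to three scalar equations; see Example 3.1.

### 2.3 Optimal risk

For $v>0$, put

$$M(v)=\min_{f\in\mathcal F}E\bigl(f(B+\sqrt vZ)-B\bigr)^2,\qquad \operatorname{mmse}(v)=E\bigl(E[B\mid B+\sqrt vZ]-B\bigr)^2 .$$

Let $R_0$ be the unique solution of $R=M(\sigma^2+\kappa R)$, and let $R_\infty$ be the largest solution of $R=\operatorname{mmse}(\sigma^2+\kappa R)$.

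For $r\in\mathbb R^K$ with $\|r\|<1$, let $\mathbb P_r$ be the following law of $(B,Z,W_1,\dots,W_K)$. The vector $(Z,W)$ is Gaussian and independent of $B$, the $W_k$ are i.i.d. $N(0,1)$, and $E[ZW_k]=r_k$. Call square integrable variables $U_1,\dots,U_K$ *admissible* if

$$U_k=f_k(W_k;\tilde B,W_1,\dots,W_{k-1}),$$

where $f_k$ is measurable and belongs to $\mathcal F$ in its first argument. Let $\mathcal A_K$ be the set of those $r$ for which some admissible vector $U$ satisfies

$$\kappa E[UU^T]\preceq I,\qquad \kappa E[UZ]=r. \tag{2.2}$$

For $K\ge1$, define

$$R_K=\tilde\tau^2\Bigl(1-\frac1\kappa\max_{r\in\mathcal A_K}\|r\|^2\Bigr).$$

For each $r$, condition (2.2) is a convex feasibility problem that does not involve $n$.

**Theorem 2.3** (Optimal risk) *Let $K\ge1$ and $\delta>0$.*

(1) *Every $K$-round procedure satisfies $P(\mathrm{loss}\le R_K-\delta)\to0$. Every fixed penalty satisfies $P(\mathrm{loss}\le R_0-\delta)\to0$.*

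(2) *Some $K$-round procedure satisfying* (A$_3$) *has limiting loss below $R_K+\delta$. Some fixed penalty has limiting loss $R_0$.*

**Theorem 2.4** (Dichotomy) *Let $f_\infty$ be the density of $\pi*N(0,\sigma^2+\kappa R_\infty)$.*

(1) *If $f_\infty$ is log-concave, then $R_K=R_\infty$ for all $K\ge0$.*

(2) *Otherwise $R_0>R_1>R_2>\cdots>R_\infty$, and $R_K\to R_\infty$.*

**Remark 2.3** The barrier $R_0$ and the criterion for $R_0=R_\infty$ are due to [13]; we reprove them in our setting. Theorem 2.4 says that whenever this barrier is a real obstacle, a separable convex penalty built from least squares breaks it. This holds however noisy $\tilde\beta$ is. In contrast with the one-step theory of [7, 8], no finite number of rounds is then sufficient.

### 2.4 Gain of the adaptive bridge

**Theorem 2.5** (Gain of the adaptive bridge) *Suppose that $P(B\ne0)=\omega\in(0,e^{-4})$, and that $0<b_-\le|B|\le b_+<\infty$ when $B\neq0$. Let $0<\zeta<2$ and $\lambda=\sigma^{(4-\zeta)/2}$, and let $\hat\beta$ be a global minimizer in* (1.1). *As $n\to\infty$ and then $\sigma\to0$,*

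$$\frac{\|\hat\beta-\beta_0\|^2}{p\sigma^2}\to\frac{\omega}{1-\kappa\omega}\quad\text{in probability},\qquad\text{whereas}\qquad \liminf_{\sigma\to0}\frac{R_0}{\sigma^2}\ge\frac{\omega}{16}\Bigl(\sqrt{\log(1/\omega)}-2\Bigr)^2 .$$

**Remark 2.4** At low noise, the estimator of [1] therefore beats every fixed convex penalty by a factor that tends to infinity as $\omega\to0$.

## 3 Examples

**Example 3.1** (Convex adaptive bridge) Let $1\le\zeta<2$ in (1.1). Put $x=\langle U_1,Z\rangle$, $\nu=\|U_1\|_1>0$ and $1/\alpha=1-\langle G_1,U_1\rangle/\nu$. Equation (2.1) says that $\hat B=\tilde B+U_1$ is given by

$$\hat B=\arg\min_b\ \tfrac12(b-V)^2+\alpha\lambda|b|^\zeta/|\tilde B|,\qquad V=\tilde B+xZ+\nu G_1,$$

where

$$x=\kappa E[(\hat B-\tilde B)Z],\qquad x^2+\nu^2=\kappa E(\hat B-\tilde B)^2,\qquad 1-\frac1\alpha=\frac\kappa\nu E[\hat BG_1].$$

The limiting loss is $R=E(\hat B-B)^2$, and these equations give $V-B\sim N(0,\sigma^2+\kappa R)$.

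For $\zeta=1$, the fraction of coordinates that are falsely selected tends to $P(B=0,\ |V|>\alpha\lambda/|\tilde B|)$. Stein's lemma gives $1-1/\alpha=\kappa P(\hat B\ne0)$. Since $V=\hat B+\alpha S_1$, the errors of

$$\hat\beta+\frac{X^T(Y-X\hat\beta)}{1-\|\hat\beta\|_0/n}$$

have an asymptotically normal empirical law. The correct adjustment thus uses the size of the active set, although that size is not the number of degrees of freedom of the adaptive lasso [22].

**Example 3.2** (MM iterates) Let $0<\zeta<1$, let $\tilde t$ be a least squares coordinate and let $t$ be the same coordinate of the previous iterate. The linear and quadratic majorizations of (1.1) use

$$\rho_k(b)=\frac{\lambda\zeta|t|^{\zeta-1}}{|\tilde t|}|b|\qquad\text{and}\qquad \rho_k(b)=\frac{\lambda\zeta|t|^{\zeta-1}}{2|\tilde t|(\delta+|t|)}b^2 .$$

Here $\delta=0$ gives the LQA algorithm of [5], and $\delta>0$ gives the algorithm of [4]. The reciprocal weights are continuous, so (A$_3$) holds and Theorem 2.2 describes every iterate.

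**Example 3.3** (The two cases) If $\pi$ is log-concave, for instance normal or Laplace, then adaptation gains nothing. Suppose instead that $0<\pi(\{0\})<1$. Log-concavity is preserved under weak limits, and $\sigma^2+\kappa R_\infty\le\tilde\tau^2$. Hence all the inequalities in Theorem 2.4(2) hold once $\sigma$ is small.

## 4 Conclusion

We have determined the best risk that $K$ rounds of adaptive convex penalization can achieve. Adaptation is either useless or strictly useful at every round, and the log-concavity of one density decides which. The risk results are limited to isotropic Gaussian designs with $p<n$ and to a fixed number of rounds. For $\zeta<1$ they describe the MM iterates at every noise level, but the global minimizer of (1.1) only at low noise.

## 5 Proofs

A proximal map is monotone and 1-Lipschitz, and it is the gradient of a convex function [21]. Suppose that $q$ is $c$-strongly convex with $C$-Lipschitz gradient, and that $-\nabla q(u_*)\in\partial\varphi(u_*)$. Monotonicity of $\partial\varphi$ gives the standard bound

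$$\|u-u_*\|\le\frac{1+C}{c}\,\bigl\|u-\operatorname{prox}_\varphi(u-\nabla q(u))\bigr\|. \tag{5.1}$$

*Proof of Theorem 2.1* For $y\in\mathbb R^d$ put $w=\operatorname{prox}_\varphi(y)$ and $v=w-y$, so that $-v\in\partial\varphi(w)$. On the open set $\Omega=\{y:w^Tv>0\}$ define

$$e=w/\|w\|,\qquad t=v/(w^Tv)^{1/2},\qquad a=t^Te>0,\qquad \gamma(y)=e-t .$$

Let $\Pi$ be the projection on $e^\perp$. Direct differentiation gives

$$\nabla\ell_{\gamma(y)}(w)=v,\qquad \nabla^2\ell_{\gamma(y)}(w)=tt^T+a\Pi\succ0. \tag{5.2}$$

So $w$ is the unique minimizer of the convex function $\ell_{\gamma(y)}+\varphi$. In particular, the locally Lipschitz map $y\mapsto\gamma(y)$ is injective. Since $\hat w\ne0$, the point $\hat y(A)=\hat w-A\hat w$ lies in $\Omega$. This proves (1).

We next find the law of $\hat y$. The equation $\hat y(A)=y$ is equivalent to the linear constraint $Aw=v$. By strong convexity, $A\mapsto\hat y(A)$ is locally Lipschitz on the positive definite cone. As $w$ and $v$ are Lipschitz in $y$, the constraint shows that the kernel of its derivative lies in $\{\dot A:\dot Aw=0\}$. The derivative therefore has rank $d$, and $\hat y$ has a density by the coarea formula.

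It follows that $\operatorname{prox}_\varphi$ is almost surely differentiable at $\hat y$, with a symmetric derivative $0\preceq J\preceq I$. Differentiating the constraint gives $(I-J+AJ)\dot y=-\dot Aw$. The coarea formula now yields, for $F\ge0$,

$$EF(A)=\int_\Omega p_w(v)\,E\bigl[F(A)\det(I-J+AJ)\mid Aw=v\bigr]\,dy, \tag{5.3}$$

where $p_w$ is the density of $Aw$ for fixed $w$.

For fixed $w$, Bartlett's decomposition reads $A=tt^T+A'$. Here $a\sim\chi_m/\sqrt m$, $\Pi t\sim N(0,\Pi/m)$ and $A'\sim\mathcal W_{d-1}(m-1,I/m)$ on $e^\perp$ are independent. Denote the determinant in (5.3) by $\Delta(A')$. If $J\succ0$, a Schur complement with respect to $e$ gives

$$\Delta(A')=\det J\cdot\det(J^{-1}-I+tt^T+A')=c\det(N+A'),$$

where $c>0$ and $N\succeq0$ do not depend on $A'$. In an eigenbasis of $N$, this is a nonnegative combination of the principal minors of $A'$.

A minor of order $k\le d-1$ is a product of independent variables $\chi^2_{m-1}/m,\dots,\chi^2_{m-k}/m$. Its mean is $(m-1)!/(j!\,m^k)$, where $j=m-1-k\ge m-d$. Its $L^2$ norm is at most $m/(m-d)$ times its mean. Therefore

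$$\frac{E\Delta(A')}{\Delta(a\Pi)}\le\max_{m-d\le j<m}\frac{(m-1)!}{j!\,(ma)^{m-1-j}},\qquad \|\Delta(A')\|_{L^2}\le\frac m{m-d}E\Delta(A'). \tag{5.4}$$

Both bounds extend to singular $J$ by continuity. By (5.3), the conditional density of $A'$ is $\Delta/E\Delta$, which proves (3).

For (2), let $\partial v/\partial\gamma$ be the derivative of $\gamma\mapsto\nabla\ell_\gamma(w)$ at fixed $w$. Differentiating the first identity of (5.2) in $y$ gives

$$|\det(\partial v/\partial\gamma)|\,|\det\gamma'(y)|=\Delta(a\Pi).$$

Moreover, $p_w(v)|\det(\partial v/\partial\gamma)|$ is the density of $e-t$ for fixed $w$. Its ratio to the $N(0,I/m)$ density is the ratio at $a$ of the densities of $\chi_m/\sqrt m$ and $N(1,1/m)$. By Stirling's lower bound for the gamma function, this ratio is at most $\sqrt2\,a^{m-1}\exp\{m(1-a)\}$.

Change variables from $y$ to $\gamma$ in (5.3) and use (5.4). The density of $\hat\gamma$ relative to $N(0,I/m)$ is then at most

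$$\sqrt2\,\frac{m!\exp(m)}{m^m}\max_j\frac{\exp(-ma)(ma)^j}{j!}\le\sqrt2\,\frac{m!\exp(m)}{m^m}\max_j\frac{j^j}{j!\exp(j)}\le\sqrt{\frac{2m}{m-d}} .$$

The last step holds because $j!\exp(j)/j^{j+1/2}$ decreases in $j$. □

**The auxiliary process.** Put $D=X^TX$, $h=\tilde\beta-\beta_0$ and $\sigma_n^2=\|\varepsilon\|^2/n$. The history $H_K$ is a function of $(\tilde\beta,D)$. By conditioning on $\varepsilon$, we may treat $\sigma_n\to\sigma$ as deterministic.

On $\mathbb R^p$ write $\langle u,v\rangle=u^Tv/n$ and $|u|_n^2=\langle u,u\rangle$. Set

$$z=h/(\sigma_n^2+|h|_n^2)^{1/2},\qquad \Gamma=I-zz^T/n .$$

Let $u_k=\hat\beta_k-\tilde\beta$. Define $L_k$, $\Gamma_k$ and $\|\cdot\|_k$ from $u_1,\dots,u_{k-1}$ as in Section 2.2.

The *auxiliary process* is the following law for $(\beta_0,h,H_K)$. Take independent $g_0,g_1,\ldots\sim N(0,I_p)$. Let $h=\theta_ng_0$ with an independent $\theta_n=\sigma_n\sqrt n/\chi_{n-p+1}$, so that $\theta_n\to\tilde\tau$ in probability. In round $k$ put

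$$m_k=n+1-\dim L_k,\qquad \mu_k=\sqrt{m_k/n},\qquad \xi_k=\Gamma_k^{1/2}g_k,$$

and let $u_k$ minimize $q_k^n(u)+P_k(\tilde\beta+u)/n$, where

$$q_k^n(u)=\tfrac12\sum_{i<k}\langle t_i,u\rangle^2+\tfrac12\bigl(\mu_k\|u\|_k-\langle\xi_k,u\rangle\bigr)_+^2 .$$

Set $s_k=-\nabla q^n_k(u_k)$, the gradient being taken for $\langle\cdot,\cdot\rangle$. Set $t_k=\mu_k\Gamma_ku_k/\|u_k\|_k-\xi_k$, or $t_k=0$ if $u_k\in L_k$.

The function $q_k^n$ is well conditioned. In the coordinates $\Gamma^{1/2}u$, the vectors $t_i$ are bounded and triangular with respect to the Gram–Schmidt basis of the $u_i$. Their diagonal entries are at least $1-\sqrt\kappa-o_P(1)$. Together with (5.2), this shows that with probability tending to one $q_k^n$ is strongly convex with Lipschitz gradient, the constants depending only on $\kappa$ and $K$. The same argument applies to $q_k$ on $L^2$. If a minimizer fails to exist or to be unique, we stop the auxiliary process.

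**Lemma 5.1** *If a sequence of events concerning $(\beta_0,h,H_K)$ has probability tending to zero for the auxiliary process, then the same is true in the regression model.*

*Proof* Write $X=OD^{1/2}$, where $O$ is a uniform orthonormal frame independent of $D$. Then $h=D^{-1/2}O^T\varepsilon$. The density of $O^T\varepsilon/\sigma_n$ relative to $N(0,I_p)$ at $x$ is $f_{n-p}(n-\|x\|^2)/f_n(n)$, where $f_k$ is the $\chi^2_k$ density. This ratio is bounded, so we may assume that $h\mid D\sim N(0,\sigma_n^2D^{-1})$.

The joint density of $(D,h)$ is then proportional to

$$(\det D)^{(n-p)/2}\exp\bigl\{-\tfrac12\operatorname{tr}D(nI+hh^T/\sigma_n^2)\bigr\}.$$

Hence $h$ has the law of $\theta_ng_0$, and $D\mid h\sim\mathcal W_p(n+1,\Gamma/n)$.

Define the Schur complement $D_k$ by $u^TD_ku=\min_{v\in L_k}(u-v)^TD(u-v)$. Since $Du_i=-s_i$, the matrix $D-D_k$ is a function of $H_{k-1}$. For $w\in L_k^\perp$ put

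$$\varphi_k(w)=\min_{v\in L_k}\bigl\{\tfrac12(w+v)^T(D-D_k)(w+v)+P_k(\tilde\beta+w+v)\bigr\}.$$

The quadratic term is positive definite on $L_k$. So $\varphi_k$ is a proper closed convex function determined by $H_{k-1}$. The projection $w_k$ of $u_k$ on $L_k^\perp$ minimizes $\frac12w^TD_kw+\varphi_k(w)$. Given $H_{k-1}$, the pairs $(w_k,D_kw_k)$ and $(u_k,s_k)$ determine each other.

Suppose that, given $(\beta_0,h,H_{k-1})$, the matrix $D_k$ is Wishart on $L_k^\perp$ with parameters $(m_k,\Gamma_k/n)$. If $0$ minimizes $\varphi_k$, round $k$ is determined by the past in both processes. Otherwise apply Theorem 2.1 to $\mu_k^{-2}\Gamma_k^{-1/2}D_k\Gamma_k^{-1/2}$ on $L_k^\perp$.

By parts (1) and (2), the law of round $k$ is at most a constant times its auxiliary law. By part (3), $D_{k+1}=D_k-t_kt_k^T/n$ has an $L^2$-bounded conditional density relative to the Wishart law with parameters $(m_{k+1},\Gamma_{k+1}/n)$. Each bound implies contiguity. Contiguity is transitive and is preserved by measurable maps, so induction on $k$ completes the proof. □

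*Proof of Theorem 2.2* By (A$_3$), the pointwise subdifferential in (2.1) is a maximal monotone operator on $L^2$. Since $\nabla q_k$ is strongly monotone and Lipschitz, (2.1) has a unique solution.

By Lemma 5.1 it suffices to prove convergence for the auxiliary process. For a square integrable function $F$ of $(B,Z,G_1,\dots,G_K)$, let $[F]\in\mathbb R^p$ list its values at $(\beta_{0j},g_{0j},\dots,g_{Kj})$. The law of large numbers gives $\langle[F],[F']\rangle\to\langle F,F'\rangle$. Write $u\approx v$ if $|u-v|_n\to0$ in probability. Then $z\approx[Z]$ and $\tilde\beta\approx[\tilde B]$. Also $\xi_k\approx[G_k]$, because $I-\Gamma_k$ has bounded rank and is independent of $g_k$.

Suppose first that $U_i\notin L_i$ for all $i$. Assume inductively that $u_i\approx[U_i]$, $s_i\approx[S_i]$ and $t_i\approx[T_i]$ for $i<k$. Then $\nabla q_k^n([U_k])\approx-[S_k]$. By the continuity and linear growth of $\eta_k$, the vector $u=[U_k]$ satisfies

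$$\tilde\beta+u\approx\eta_k\bigl(\tilde\beta+u-\nabla q_k^n(u);H_{k-1}\bigr).$$

Now (5.1) gives $u_k\approx[U_k]$, and hence $s_k\approx[S_k]$ and $t_k\approx[T_k]$. This proves the claimed convergence.

If $U_k\in L_k$, the same argument shows that $u_k$ is asymptotically a fixed linear combination of the earlier $u_i$. Replace round $k$ by the constraint that returns this combination exactly. The modified procedure satisfies (A$_3$), has the same limit recursion and has $t_k=0$, so the induction continues. In the regression model the spectrum of $D$ stays in a compact subset of $(0,\infty)$ with probability tending to one. Applying (5.1) round by round shows that the original and modified histories differ by $o_P(1)$ in $|\cdot|_n$. □

**Two identities.** Put $c_k=1-\sum_{i\le k}r_i^2$ and $\nu_k^2=c_k/c_{k-1}$. Gaussian regression shows that $\mathbb P_r$ is generated by

$$W_k=\frac{r_k}{c_{k-1}}\Bigl(Z-\sum_{i<k}r_iW_i\Bigr)+\nu_kG_k. \tag{5.5}$$

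Next, let $U_1,\dots,U_{k-1}$ be orthonormal for $\langle\cdot,\cdot\rangle$, with $\langle U_i,Z\rangle=r_i$. Put $Z^\perp=Z-\sum_{i<k}r_iU_i$. The inverse of $\Gamma_k$ on $L_k^\perp$ is the compression of $\Gamma^{-1}$, which gives

$$\Gamma_kU=U-\sum_{i<k}\langle U,U_i\rangle U_i-\frac{\langle U,Z^\perp\rangle}{c_{k-1}}Z^\perp. \tag{5.6}$$

The same formula holds in $\mathbb R^p$ with $z$ in place of $Z$.

**Lemma 5.2** *Let $\|r\|<1$. Let $Q_n$ be laws of vectors $(\beta,\bar z,W_1,\dots,W_K)$ in $\mathbb R^{p}$, where $p=p_n\ge1$ is arbitrary, such that $\mathrm{KL}(Q_n\|\mathbb P_r^{\otimes p})=o(p)$. Let $U_k$ be the image of $W_k$ under a proximal map chosen measurably from $(\beta+\tilde\tau\bar z,W_1,\dots,W_{k-1})$. Suppose that the matrix $U=(U_1,\dots,U_K)$ satisfies*

$$\kappa E[U^TU]/p\preceq(1+o(1))I,\qquad \kappa E[U^T\bar z]/p\to r .$$

*Then $r\in\mathcal A_K$.*

*Proof* Order the variables as $x_0=\beta+\tilde\tau\bar z$, $x_k=W_k$ for $1\le k\le K$, and $x_{K+1}=\bar z$. Under $\mathbb P_r^{\otimes p}$, the law $\Lambda_k(x_{<k})$ of $x_k$ given $x_{<k}$ is a product measure. Marton's inequality [23] states that a law $Q$ can be coupled with a product measure $\Lambda$ on $p$ coordinates so that the expected number of differing coordinates is at most $\{p\,\mathrm{KL}(Q\|\Lambda)/2\}^{1/2}$.

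We construct $x'\sim\mathbb P_r^{\otimes p}$ together with $x\sim Q_n$, one stage at a time. Given both pasts, couple $x_k$ with a draw from $\Lambda_k(x_{<k})$ by Marton's inequality. Obtain $x_k'$ from this draw by resampling, according to $\Lambda_k(x'_{<k})$, the coordinates at which the two pasts differ. Given both pasts, $x_k'$ then has law $\Lambda_k(x'_{<k})$.

By the chain rule for relative entropy, the expected number of differing coordinates is $o(p)$. For $k\ge1$, the entropy inequality gives

$$\frac1pE\sum_jx_{kj}^21\{|x_{kj}|>C\}\le o(1)+4\log E\exp\bigl(Z^21\{|Z|>C\}/4\bigr).$$

Letting $C\to\infty$, we obtain $E\|x_k-x_k'\|^2=o(p)$ for $k\ge1$.

Let $U_k'$ be the image of $x_k'$ under the proximal map chosen from $x_{<k}$. Then $E\|U_k-U_k'\|^2=o(p)$. The coordinate $U'_{kj}$ is nondecreasing and 1-Lipschitz in $x'_{kj}$. Given $x'_{<k,j}$, its other arguments are independent of $x'_{\ge k,j}$. Hence the conditional expectations of $U'_{1j},\dots,U'_{Kj}$ given the $j$th row of $x'$ are admissible functions of that row.

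Average these functions over $j$. By Jensen's inequality, the result satisfies (2.2) up to $o(1)$. Under $\mathbb P_r$ the vector $(\tilde B,W)$ has a positive density, so the admissible vectors form a closed convex subset of $L^2$. A weak limit point is therefore admissible, and it satisfies (2.2). □

By the Cauchy–Schwarz inequality, $\|r\|^2\le\kappa$ on $\mathcal A_K$. Lemma 5.2 with $p_n=1$ shows that $\mathcal A_K$ is closed. So the maximum defining $R_K$ is attained.

We may also always assume that $\kappa E[UU^T]=I$ in (2.2). The functions of $\tilde B$ orthogonal to $Z,U_1,\dots,U_K$ form an infinite-dimensional space, and adding suitable ones to the $U_k$ fills the deficit.

Finally, $\tau\mapsto(\sigma^2+\kappa M(\tau^2))^{1/2}$ is a $\sqrt\kappa$-contraction. Thus $R_0$ is well defined, and $R\ge M(\sigma^2+\kappa R)$ implies $R\ge R_0$. Since $\operatorname{mmse}(v)\le M(v)<v$, both $R_0$ and $R_\infty$ are less than $\tilde\tau^2$.

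*Proof of Theorem 2.3* (1) A round with $u_k\in L_k$ is determined by the past, so we may replace it by a round that forces a new direction. We may therefore assume that all $w_k\ne0$ and that the final estimate lies in $\tilde\beta+L_{K+1}$. By Lemma 5.1 we work with the auxiliary process. Suppose that along a subsequence the loss is at most $R_K-\delta$ with probability bounded away from zero.

Put $v_k=\langle t_k,w_k\rangle t_k$, so that $-v_k\in\partial\varphi_k(w_k)$. Let $w_k^0=\operatorname{prox}_{\varphi_k}(0)$, and define

$$\hat r_k=\frac{\langle z,w_k\rangle}{|w_k|_n},\qquad \hat a_k=\frac{\langle t_k,w_k\rangle}{\|w_k\|_k},\qquad \hat l_k=\frac{|w_k|_n}{|w_k^0|_n}.$$

We have $\|\hat r\|^2\le|z|_n^2\to\kappa$ and $|\hat a_k-1|\le\sqrt\kappa+o_P(1)$. Monotonicity of $\partial\varphi_k$ gives

$$\langle v_k,w_k\rangle+|w_k^0|_n^2\le|w_k^0|_n\bigl(|w_k|_n+|v_k|_n\bigr).$$

Hence $\hat l_k$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

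Cover the range of $(\hat r,\hat a,\hat l)$ by cubes of side $1/\log n$ and pass to a subsequence. We obtain constants $(r,a,l)$ and events $E_n$ of probability $e^{-o(n)}$ on which the loss is at most $R_K-\delta$ and, uniformly,

$$(\hat r,\hat a,\hat l)\to(r,a,l),\qquad \theta_n\to\tilde\tau,\qquad |g_0|_n^2\to\kappa,\qquad |\xi_k|_n\le1 .$$

The number $b_k=l_k|w_k^0|_n$ depends only on $H_{k-1}$. Put

$$U_k=w_k/b_k,\qquad y_k=(w_k-v_k/a_k)/b_k .$$

Then $U_k$ is the image of $y_k$ under a proximal map determined by $H_{k-1}$. Moreover, $(H_{k-1},y_k)$ determines $H_k$.

We now bound the conditional density of $y_k$ on $L_k^\perp$. Given $(\beta_0,h,H_{k-1})$, the vector $\xi_k$ is the following locally Lipschitz function of $y_k$:

$$\xi_k=\frac{\mu_k\Gamma_kU_k-(a_k/\hat a_k)(U_k-y_k)}{\|U_k\|_k},\qquad \hat a_k=\frac{(a_k\langle U_k-y_k,U_k\rangle)^{1/2}}{\|U_k\|_k}.$$

On $E_n$, formula (5.6) gives $\|U_k\|_k\to\nu_k$ and

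$$\Bigl|\nu_k\xi_k-y_k+\frac{r_k}{c_{k-1}}\Bigl(h/\tilde\tau-\sum_{i<k}r_iU_i\Bigr)\Bigr|_n\to0 .$$

On the same event, the derivative of $y_k\mapsto\xi_k$ is the sum of $\nu_k^{-1}I$, a matrix of norm $o(1)$, and a bounded matrix of rank at most three. The last term comes from $\Gamma_k-I$ on $L_k^\perp$ and from differentiating $\hat a_k$ and $\|U_k\|_k$. So the Jacobian is at most $e^{o(n)}\nu_k^{-p}$. The density of $\xi_k$ is at most a constant times the standard normal density on $L_k^\perp$.

Add to $y_k$ an independent $N(0,\nu_k^2I)$ vector in $L_k$, and require in $E_n$ that its norm be at most $\log n$. Extending $\varphi_k$ by $+\infty$ outside $L_k^\perp$ preserves the proximal relation. By the area formula, on $E_n$ the conditional density of $y_k$ is at most $e^{o(n)}$ times that of

$$N\Bigl(\frac{r_k}{c_{k-1}}\Bigl(h/\tilde\tau-\sum_{i<k}r_iU_i\Bigr),\ \nu_k^2I_p\Bigr).$$

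Define recursively $W_k=y_k+(r_k/c_{k-1})\sum_{i<k}r_i(U_i-W_i)$. Multiply the conditional bounds and compare with (5.5). Given $E_n$, the law of $(\beta_0,h/\tilde\tau,W_1,\dots,W_K)$ has density at most $e^{o(n)}$ with respect to $\mathbb P_r^{\otimes p}$.

The vectors $(\tilde\beta,W_1,\dots,W_{k-1})$ determine $H_{k-1}$. On $E_n$ we have $\langle U_i,U_k\rangle\to1\{i=k\}$ and $\langle U_k,h/\tilde\tau\rangle\to r_k$. So Lemma 5.2 gives $r\in\mathcal A_K$. But on $E_n$,

$$\mathrm{loss}\ge\operatorname{dist}(h,L_{K+1})^2/p\to\tilde\tau^2(1-\|r\|^2/\kappa)\ge R_K,$$

which is a contradiction.

For a fixed penalty, run the same construction with $K=1$ and the threshold $R_0-\delta$. Then $\hat\beta_1=\operatorname{prox}_{P_1/a_1}(\tilde\beta+b_1W_1)$, and $b_1$ is bounded on $E_n$. Shrink $E_n$ so that $b_1$ tends to a constant $b$ and the empirical law of $\tilde\beta$ converges in the quadratic Wasserstein distance. The loss on $E_n$ tends to

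$$R=\tilde\tau^2+(2\tilde\tau br_1+b^2)/\kappa .$$

The coupling in Lemma 5.2 now also moves $\tilde\beta$ by $o(p)$ in mean square. Under $\mathbb P_r$, the variable $\tilde B+bW_1-B$ is $N(0,\sigma^2+\kappa R)$ and independent of $B$. Each coordinate of a proximal map belongs to $\mathcal F$ when the other arguments are fixed. Hence $R\ge M(\sigma^2+\kappa R)$, so $R\ge R_0$. This is again a contradiction.

(2) Take an optimal $r$ and an orthonormal admissible $U$. Changing the signs of pairs $(W_k,U_k)$, we may assume that all $r_k\le0$. By (5.5) and (5.6), $\|U_k\|_k=\nu_k$ and

$$\nu_kT_k=U_k-W_k+\frac{r_k}{c_{k-1}}\sum_{i<k}r_i(U_i-W_i).$$

Consequently, for some constants $a_{ki}$,

$$-\nabla q_k(U_k)=\sum_{i\le k}a_{ki}(W_i-U_i),\qquad a_{kk}=1-\langle G_k,U_k\rangle/\nu_k>0 .$$

In particular, $W_1,\dots,W_k$ are linear functions of $\bar H_k$. Write $f_k=\operatorname{prox}_{\psi_k}$, so that $W_k-U_k\in\partial\psi_k(U_k)$. Then $U_k$ solves (2.1) for the convex penalty

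$$\rho_k(\tilde B+u)=a_{kk}\psi_k(u)+u\sum_{i<k}a_{ki}(W_i-U_i).$$

Stop at the last $k$ with $r_k\ne0$. In that round replace $U_k$ by $U_*=-\tilde\tau\sum_ir_iU_i$. This multiplies $U_k$ and $S_k$ by the same positive constant and shifts them by functions of the past. So $U_*$ also solves (2.1) for a convex penalty. Its risk is $E(\tilde\tau Z+U_*)^2=R_K$.

These penalties are only measurable in the past. A measurable $\mathcal F$-valued map can be approximated in $L^2$ by finitely valued ones, and then by continuous convex combinations of finitely many elements of $\mathcal F$. Such maps satisfy (A$_3$). Approximate the last proximal map first; by (5.1), the output changes arbitrarily little. With this map fixed, the output is $L^2$-continuous in the earlier rounds, again by (5.1). We may therefore approximate the preceding map, and continue backwards. Theorem 2.2 then gives the claim.

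For $R_0$, let $f\in\mathcal F$ attain $M(\sigma^2+\kappa R_0)$. Put $\mathcal G_1(U)=\langle U,Z\rangle Z+\|U\|_1G_1$. Then $E(\mathcal G_1(U)-\mathcal G_1(U'))^2\le\kappa E(U-U')^2$, so there is a unique $U$ with

$$\tilde B+U=f(V),\qquad V=\tilde B+\mathcal G_1(U). \tag{5.7}$$

Let $R=E(f(V)-B)^2$. Expanding the square shows that $V-B\sim N(0,\sigma^2+\kappa R)$, independently of $B$. For the given $f$, this equation for $R$ has a unique solution, by the contraction argument used for $R_0$. Hence $R=R_0$, and $U\neq0$. If $f=\operatorname{prox}_\psi$, then $U$ solves (2.1) for the fixed penalty $(1-\langle G_1,U\rangle/\|U\|_1)\psi$. □

*Proof of Theorem 2.4* Write $R(r)=\tilde\tau^2(1-\|r\|^2/\kappa)$ and $\Phi(R)=\operatorname{mmse}(\sigma^2+\kappa R)$. The function $\Phi$ is continuous and nondecreasing, and $\Phi(R)<R$ for $R>R_\infty$.

Under $\mathbb P_r$, put $V=\tilde B-\tilde\tau r^TW$. Then $B$, $V-B$ and $W$ are independent, and $V-B\sim N(0,\sigma^2+\kappa R(r))$. With $g(V)=E[B\mid V]$, we get

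$$E[\tilde\tau Z\mid\tilde B,W]=\tilde B-g(V),\qquad E\operatorname{var}(\tilde\tau Z\mid\tilde B,W)=\Phi(R(r)). \tag{5.8}$$

The function $g$ is nondecreasing. By Tweedie's formula, $g\in\mathcal F$ if and only if $V$ has a log-concave density.

*Step 1: $R_K\ge R_\infty$.* Let $r\in\mathcal A_K$, with $U$ orthonormal. We show by induction on $k$ that $R(r_1,\dots,r_k)\ge R_\infty$. In the notation of (5.6), define

$$\mathcal G_k(F)=\sum_{i<k}\langle F,U_i\rangle W_i+\frac{\langle F,Z^\perp\rangle}{c_{k-1}}\Bigl(Z-\sum_{i<k}r_iW_i\Bigr)+\|F\|_kG_k .$$

By (5.5) and (5.6), $\mathcal G_k(U_k)=W_k$, and $\mathcal G_k$ is a $\sqrt\kappa$-contraction of $L^2$. Hence the iteration

$$F_0=0,\qquad F_{j+1}=f_k(\mathcal G_k(F_j);\tilde B,W_{<k})$$

converges to $U_k$.

Let $d_j$ be the mean square distance from $\tilde\tau Z$ to $\operatorname{span}(U_{<k},F_j)$. The covariance matrix of the Gaussian vector $(W_{<k},\mathcal G_k(F_j))$ is the Gram matrix of $(U_{<k},F_j)$ for $\langle\cdot,\cdot\rangle$. Its covariances with $Z$ are the corresponding inner products with $Z$. After orthonormalization, (5.8) therefore gives $d_{j+1}\ge\Phi(d_j)$.

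By induction $d_0\ge R_\infty$; for $k=1$ we have $d_0=\tilde\tau^2$. So $d_j\ge R_\infty$ for all $j$. Since $d_j\to R(r_1,\dots,r_k)$, the step is complete.

Theorem 2.3 now gives $R_0\ge R_1\ge\dots\ge R_\infty$. If $f_\infty$ is log-concave, then $R_\infty=M(\sigma^2+\kappa R_\infty)$, so $R_0=R_\infty$. This proves (1). From now on, suppose that $f_\infty$ is not log-concave.

*Step 2: $R_K>R_\infty$.* Suppose that $R(r)=R_\infty$ for some $r\in\mathcal A_K$, with $U$ orthonormal. Then

$$E(\tilde\tau Z-\tilde\tau r^TU)^2=R(r)=\Phi(R(r)).$$

By (5.8), this forces $\tilde\tau r^TU=\tilde B-g(\tilde B-\tilde\tau r^TW)$. Let $k$ be the last index with $r_k\ne0$. Differentiating in $W_k$ gives $g'(V)=\partial f_k/\partial W_k\le1$ almost everywhere. So $f_\infty$ is log-concave, a contradiction.

*Step 3: $R_{K+1}\le\Phi(R_K)$ for $K\ge1$.* Take an optimal $r$ with $U$ orthonormal. The component of $E[Z\mid\tilde B,W]$ orthogonal to $U_1,\dots,U_K$ is nonzero, because $\Phi(R_K)<R_K$. Let $U_{K+1}$ be its normalization, and put $r_{K+1}=\langle U_{K+1},Z\rangle$. This variable is admissible, since it does not depend on $W_{K+1}$. By (5.8), $R(r,r_{K+1})=\Phi(R_K)$. It follows that $R_1>R_2>\cdots$ and that $R_K\to R_\infty$.

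*Step 4: $R_1<R_0$.* Take $f$, $U$ and $V$ from (5.7), and put

$$s=\langle U,U\rangle^{1/2},\qquad U_1=-U/s,\qquad W_1=-\mathcal G_1(U)/s,\qquad r=\langle U_1,Z\rangle .$$

Then $E[W_1Z]=r$ and $U_1$ is admissible, so $r\in\mathcal A_1$. Also

$$R_0=E(\tilde\tau Z-sU_1)^2=R(r)+(s-\tilde\tau r)^2/\kappa .$$

Suppose that $R_0=R_1$. Then $s=\tilde\tau r$ and $r=\max\mathcal A_1>0$. In particular, $V$ is the variable that appears in (5.8).

The variable $U_1$ must maximize $\langle F,Z\rangle$ over admissible $F$ with $\langle F,F\rangle\le1$. Indeed, a strictly better $F$ is Lipschitz in $W_1$, so after rescaling it would place a slightly larger correlation in $\mathcal A_1$.

Since $0$ is admissible, Slater's condition holds. So for some $\mu\ge0$, the variable $U_1$ maximizes $\langle F,Z\rangle-\mu\langle F,F\rangle/2$ over all admissible $F$. Shrinking $U_1$ toward $0$ gives $\mu\le r$. Adding arbitrary functions of $\tilde B$ gives $E[Z-\mu U_1\mid\tilde B]=0$, and hence $\mu>0$.

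Now use $U_1=(\tilde B-f(V))/(\tilde\tau r)$ and $E[V-B\mid\tilde B]=(1-r^2)E[\tilde\tau Z\mid\tilde B]$. With $c=(r/\mu-1)/(1-r^2)\ge0$, we obtain

$$E\bigl[c(V-B)+f(V)-B\mid\tilde B\bigr]=0 .$$

The variable $\tilde B$ equals $V$ plus a nondegenerate Gaussian variable independent of $(B,V)$. So $B$ may be replaced by $g(V)$ in this identity. Gaussian convolution is injective on $L^1$, and therefore

$$(1+c)(v-g(v))=v-f(v)\quad\text{for all }v .$$

The right side is nondecreasing, so $g\in\mathcal F$. Thus $V$ has a log-concave density and $R_0=\Phi(R_0)$. This gives $R_0\le R_\infty$, contrary to Step 2. □

*Proof of Theorem 2.5* Here $o(\cdot)$ and $O(\cdot)$ are understood in probability, as $n\to\infty$ and then $\sigma\to0$. Note that $\sigma^{3-\zeta}\ll\lambda\ll\sigma$.

Let $J_1$ be the support of $\beta_0$, let $J_2$ be its complement, and let $b^\circ$ be the least squares estimator on $J_1$. The errors of $b^\circ$ and $\tilde\beta$ are spherically symmetric on $\mathbb R^{J_1}$ and $\mathbb R^p$ respectively. The computation in Lemma 5.1 gives

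$$\|b^\circ-\beta_0\|^2/p\to\sigma^2\omega/(1-\kappa\omega).$$

It suffices to show that $u=\hat\beta-b^\circ$ satisfies $\|u\|^2=o(\sigma^2p)$.

Only $o(\sigma^2p)$ indices in $J_1$ have $|\tilde\beta_j|<b_-/2$. Setting these coordinates of $b^\circ$ to zero gives a vector $b^*$ with $\|b^*-b^\circ\|^2=o(\sigma^2p)$. At each remaining index in $J_1$, the penalty at $b_j$ differs from that at $\beta_{0j}$ by at most $C\lambda(|b_j-\beta_{0j}|+|b_j-\beta_{0j}|^2)$.

Put $d=X^T(Y-Xb^\circ)$. Comparing the objective at $\hat\beta$ and at $b^*$ gives

$$\tfrac12\|Xu\|^2-d^Tu+\lambda\sum_{j\in J_2}\frac{|u_j|^\zeta}{|\tilde\beta_j|}\le o(\sigma^2p)+C\lambda\bigl(\sqrt p\,\|u\|+\|u\|^2\bigr). \tag{5.9}$$

Since $\|d\|=O(\sigma\sqrt p)$, we first get $\|u\|=O(\sigma\sqrt p)$, and then

$$\sum_{j\in J_2}\frac{|u_j/\sigma|^\zeta}{|\tilde\beta_j/\sigma|}=O(p\sigma^{3-\zeta}/\lambda)=o(p).$$

So $u_j=o(\sigma)$ for all but $o(p)$ indices in $J_2$. The vector $d$ vanishes on $J_1$. Given $(X_{J_1},\varepsilon)$, its other entries are i.i.d. centered normal with variance at most $\sigma_n^2$. Its norm on every set of $o(p)$ indices is therefore $o(\sigma\sqrt p)$. Hence $d^Tu=o(\sigma^2p)$, and (5.9) gives $\|u\|^2=o(\sigma^2p)$.

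For the bound on $R_0$, assume by symmetry that $P(B>0)\ge\omega/2$. Put $\tau^2=\sigma^2+\kappa R_0\to0$ and $a=\sqrt{\log(1/\omega)}>2$. For $f\in\mathcal F$, the function $\psi(v)=(v-f(v))/\tau$ is nondecreasing, and

$$(f(B+\tau Z)-B)/\tau=Z-\psi(B+\tau Z).$$

If $\psi(\tau a)\ge a/2$, this error has modulus at least $a/2-1$ on $\{B>0,\ |Z|\le1\}$, once $\tau\le b_-/(a+1)$. If $\psi(\tau a)<a/2$, the same holds on $\{B=0,\ a-1\le Z\le a\}$. Both events have probability at least $\omega/4$. Hence $R_0=M(\tau^2)\ge\sigma^2\omega(a-2)^2/16$. □
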